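# Separation Implies Linear Separation over Short Rules for All Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate $\ell_\infty$-robust classifier exists when the two classes are $r$-separated. Moshkovitz, Yang and Chaudhuri showed that separated data can require exponentially large explanations, while linearly separable data has small risk scores. They asked whether an assumption weaker than linear separability suffices. We show that when the $d$ features follow a log-concave distribution, with arbitrary correlations, separation is itself a form of linear separability. After an $\epsilon$ fraction is removed, the data is linearly separable over rules with $\mathrm{poly}(\log d/(r\epsilon))$ conditions. This gives an accurate risk score of size $2^{\mathrm{poly}(\log d/(r\epsilon))}$, which we learn agnostically in time of the same form. The size is optimal up to the degree of the polynomial when $r\le 1/\log d$, and decision trees may need $2^{\Omega(d/\log d)}$ leaves already at $r=\Theta(1/\log d)$. The main step is an approximation theorem: under every log-concave measure, all Lipschitz functions are close to low-degree polynomials on one convex set of almost full mass.

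## 1 Introduction

Does the existence of a robust classifier force the existence of an interpretable one? Moshkovitz et al. (2021) made this question precise through *separation*. If examples with opposite labels are at $\ell_\infty$ distance at least $2r$, a robust classifier exists, yet an accurate decision tree may need $2^{\Omega(d)}$ nodes. If the data is linearly separable with a margin, one condition "$x_i\ge\theta$" is a weak learner, and boosting yields a small risk score. They stressed that this analysis does not need independent features, and left open whether linear separability can be weakened.

We remove all assumptions on the shape of the decision boundary. The labels only have to be separated, up to a fraction $\beta$ of exceptions. Some assumption on the features is then unavoidable, because every labeling of $\{-1,1\}^d$ is $1$-separated. We assume that they are *log-concave*. This covers the uniform distribution on any convex subset of the cube, and it does not restrict correlations.

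Decision trees remain too large in this setting. We therefore use risk scores whose items are short rules, such as "age $\ge 60$ and pressure $\ge 140$". We prove that separated data is linearly separable over rules of polylogarithmic length.

The natural approach is to approximate a Lipschitz function by a low-degree polynomial. For general log-concave measures it meets a classical obstacle: under the density $e^{-|x|}/2$, error $\epsilon$ requires degree exponential in $1/\epsilon$. On the line one can cut off the tails. In high dimension it is unclear where the tails are, whether they can be removed without losing log-concavity, and whether removing them is enough. We answer these questions with two ideas.

First, we divide the distribution by its maximum-likelihood fit among mixtures of exponential functions. The result is log-concave and sub-Gaussian, and it keeps almost all the mass. Second, we show that a sub-Gaussian log-concave measure behaves under Gaussian smoothing like a strongly log-concave one, except on an event too rare to matter. A correlation with a Lipschitz function then decays only polynomially in the amount of noise, so it must be visible in a low moment.

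Our contributions are the following.

**Separation implies linear separation.** Separated log-concave data is linearly separable over rules of length $k=O(\log^7 d/(r\epsilon)^4)$ with margin $d^{-k}$, apart from an $\epsilon$ fraction (Theorem 1). Trees cannot achieve a comparable size, and exponential dependence on $1/r$ is necessary (Theorems 2 and 3).

**Low-degree approximation for every log-concave measure.** If the covariance is at most the identity, degree $O(\log^7 d/\epsilon^4)$ approximates every bounded $1$-Lipschitz function on a convex set of mass $1-O(1/d)$ (Theorem 6).

**A quasi-polynomial learning algorithm.** We learn a risk score with error $\beta+\epsilon$ without knowing the distribution (Theorem 7). The same method agnostically learns any function of a few halfspaces under any log-concave marginal (Corollary 8).

Our risk score matches the robust accuracy of every classifier in ordinary accuracy. We do not prove that it is itself robust at radius $r$. The proofs use two results from 2026 preprints, stated as Facts 1 and 2.

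## 2 Related Work

**Separation and interpretability.** Yang et al. (2020) proposed separation as an explanation of robustness. Moshkovitz et al. (2021) connected it to trees and to risk scores (Ustun & Rudin, 2019), and we follow their route from a weak learner to a risk score. Weighted sums of rules were studied by Friedman & Popescu (2008). For independent uniform features, Austin (2016) showed that $\ell_\infty$-Lipschitz functions are close to functions of boundedly many coordinates, extending the method of Friedgut (1998). The resulting trees have dimension-free size, but by Theorem 2 this size can be doubly exponential in $1/r$.

**Learning under log-concave distributions.** Kalai et al. (2008) introduced $L_1$ polynomial regression. For general log-concave marginals, the degree bounds we know of are at least exponential in $1/\epsilon$, even for halfspaces (Kane et al., 2013). Approximation on the whole space cannot avoid this (see Bun & Steinke, 2015). Bizeul & Klartag (2025) bound the risk of learning Lipschitz functions in terms of the measure's polynomial approximation rate. Closest to our work, Lange et al. (2026) agnostically learn robust classifiers under *strongly* log-concave marginals. Their output is robust, whereas our result needs no curvature assumption.

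**Techniques.** We use stochastic localization (Eldan, 2013). Claims 1 and 2 are versions of standard arguments from that literature (Eldan & Lehec, 2014). The monotonicity of the Rayleigh quotient along the heat flow is due to Klartag & Putterman (2023). Theorem 4 uses the optimality condition for mixture likelihoods (Lindsay, 1983). Filtering outliers before polynomial regression appears in Klivans et al. (2025). To our knowledge, Theorem 4, Claim 3, and the resulting approximation theorem are new.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_q$ are the operator, Hilbert–Schmidt and Schatten norms. The letters $c,C$ denote universal positive constants that may change between lines. Set $\ell=\lceil\log d\rceil$.

Throughout, $r,\epsilon\in(0,1]$ and $d\ge C/(r\epsilon)$. This loses nothing, since constant features can be added. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

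**Separation.** A distribution of examples $(x,y)\in[-1,1]^d\times\{\pm1\}$ is *$(r,\beta)$-separated* if there are sets $S_{+1},S_{-1}$ at $\ell_\infty$ distance at least $2r$ with $\Pr(x\in S_y)\ge1-\beta$. This holds whenever some classifier is correct on the whole $r$-ball around $x$ with probability $1-\beta$. The function

$$f(x)=\min\{1,\,-1+\operatorname{dist}_\infty(x,S_{-1})/r\}\tag{1}$$

is then $(1/r)$-Lipschitz and equals $y$ with probability at least $1-\beta$.

**Interpretability.** A *rule of length $k$* is a conjunction $\rho(x)\in\{0,1\}$ of at most $k$ conditions "$x_i\ge\theta$". A *risk score of size $N$* predicts by comparing $\sum_{j\le N}\sigma_j\rho_j(x)$ with a threshold, where $\sigma_j=\pm1$ and rules may repeat. A set of examples is *$\gamma$-linearly separable over rules* if there is a random signed rule $(\sigma,\rho)$ with $y\,\mathbb E[\sigma\rho(x)]\ge\gamma$ on each example.

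**Log-concavity.** A distribution is log-concave if its density on its affine hull is $e^{-V}$ with $V$ convex. We call it *normalized* if it is also centered, has covariance at most $I$, and is supported in the ball of radius $d$.

A measure satisfies LSI($a$) if $\operatorname{Ent}(g^2)\le2a\,\mathbb E|\nabla g|^2$ for all smooth $g$. For a centered measure this implies $\mathbb Ee^{\langle\theta,X\rangle}\le e^{a|\theta|^2/2}$.

**Known results.** Below, $G$ is an independent standard Gaussian vector.

*Fact 1 (KLS theorem; Bizeul et al., 2026).* Every log-concave $X$ satisfies $\operatorname{Var}g(X)\le C\|\operatorname{Cov}X\|\,\mathbb E|\nabla g(X)|^2$.

We use two standard consequences. For centered $X$ and unit $u$, applying it to quadratic forms gives $\|\mathbb E\langle u,X\rangle XX^\top\|_{HS}^2\le C\|\operatorname{Cov}X\|^3$. If $\operatorname{Cov}X\preceq I$ and $\Pr(X\in S)\ge1/2$, then $\Pr(\operatorname{dist}(X,S)>t)\le Ce^{-ct}$.

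*Fact 2 (OpenAI, 2026).* If $X$ is centered and log-concave, and $\Pr(|\langle u,X\rangle|\ge t)\le2e^{-t^2/v}$ for all unit $u$ and $t>0$, then $X$ satisfies LSI($Cv$). The result is stated for measures with a density; we apply it in the affine hull.

*Fact 3 (Brascamp & Lieb, 1976).* If $X$ has law proportional to $e^{-t|x|^2/2}$ times a log-concave measure, then $\operatorname{Var}g(X)\le t^{-1}\mathbb E|\nabla g|^2$. Applied to exponential tilts, this gives $\mathbb Ee^{\langle\theta,X-\mathbb EX\rangle}\le e^{|\theta|^2/(2t)}$.

*Fact 4 (Chen et al., 2022, backward step of the proximal sampler).* Let $X$ satisfy LSI($a$) and let $Y=X+\sqrt sG$. Then $Y$ satisfies LSI($a+s$). Draw $y$ from any law $\pi$, then draw $x$ from the law of $X$ given $Y=y$. The resulting law $\pi'$ satisfies
$$\mathrm{KL}(\pi'\|\operatorname{law}X)\le\tfrac a{a+s}\,\mathrm{KL}(\pi\|\operatorname{law}Y).$$

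*Fact 5 (Guo et al., 2005).* If $\Psi$ is bounded and $O=\sqrt\kappa\,\Psi+G$, then $\mathbb E|\Psi-\mathbb E[\Psi\mid O]|^2\le2I(\Psi;O)/\kappa$.

*Fact 6 (Diakonikolas et al., 2025).* If a centered $X$, not necessarily log-concave, satisfies the tail bound in Fact 2, then $(Cvj)^j|\theta|^{2j}-\mathbb E\langle\theta,X\rangle^{2j}$ is a sum of squares in $\theta$ for every $j\ge1$.

**Stochastic localization.** Let $X$ be compactly supported and log-concave. Observe $\xi_t=tX+B_t$, where $B$ is an independent Brownian motion. The posterior of $X$ is its law reweighted by $e^{\langle\xi_t,x\rangle-t|x|^2/2}$. Its mean $\bar x_t$ and covariance $A_t$ satisfy

$$d\bar x_t=A_t\,dW_t,\qquad dA_t=\sum_iT_{i,t}\,dW_{i,t}-A_t^2\,dt.$$

Here $W$ is a Brownian motion and $T_{i,t}$ is the $i$-th slice of the posterior's third central moment tensor (Eldan, 2013; Klartag & Putterman, 2023). After a stopping time, the process continues as the localization of the current posterior.

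We also write $Y_s=s\,\xi_{1/s}$. By time inversion, $Y_s-X$ is a Brownian motion in $s$ that is independent of $X$.

## 4 Separation and Interpretability under Log-Concavity

All proofs are in Appendix A.

### 4.1 Upper bound

Our main theorem turns separation into linear separability.

**Theorem 1.** *Suppose the data is $(r,\beta)$-separated and $x$ is log-concave on $[-1,1]^d$. Let $k=\lceil C\log^7d/(r\epsilon)^4\rceil$. After removing mass at most $\beta+\epsilon/2$, the data is $d^{-k}$-linearly separable over rules of length $k$. In particular, some risk score with at most $d^{3k}$ rules of length $k$ has error at most $\beta+\epsilon$.*

### 4.2 Lower bounds

The next theorem explains why we use risk scores. At a radius where Theorem 1 gives quasi-polynomial size, trees are almost as large as in the worst case.

**Theorem 2.** *Let $d=w2^w$ and $r=1/(250w)$. There is $(r,0.01)$-separated data, with $x$ uniform on $[-1,1]^d$, on which every decision tree with at most $e^{2^w/100}/100$ leaves has error at least $0.24$.*

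The exponent in Theorem 1 must grow polynomially with $1/r$.

**Theorem 3.** *Let $r$ be small enough and $w=\lfloor1/(100r)\rfloor\le d$. There is $(r,0.01)$-separated data, with $x$ uniform on $[-1,1]^d$, on which every risk score with error below $1/4$ has size at least $c2^w/w$.*

For $r\le1/\log d$ and a small constant $\epsilon$, the best size therefore lies between $2^{\Omega(1/r)}$ and $2^{\mathrm{poly}(1/r)}$.

## 5 From Separation to Linear Separability

### 5.1 Trimming the tails

The posterior covariance barely moves in a short time.

**Claim 1.** *Suppose $\|A_0\|\le L$, $0<\eta\le1$ and $t_1\le c\eta^2/(\ell L)$. With probability at least $1-1/d$, we have $\|A_t-A_0\|_{2\ell}\le\eta L$ for all $t\le t_1$.*

It follows that most of a log-concave distribution is sub-Gaussian.

**Claim 2.** *If $X$ is normalized, there is $\omega:\mathbb R^d\to[0,1]$ with $\mathbb E\omega(X)\ge1-1/d$ and $\mathbb E[\omega(X)e^{\langle\theta,X\rangle}]\le e^{v_0|\theta|^2/2}$ for all $\theta$, where $v_0=C\ell$.*

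Reweighting by $\omega$ may destroy log-concavity. The next theorem repairs this.

**Theorem 4 (log-concave trimming).** *Let $X\sim\mu$ be normalized and let $v\ge v_0$. There is a probability measure $q$ on $\mathbb R^d$ such that*
$$m(x)=\int e^{\langle\theta,x\rangle-v|\theta|^2/2}\,dq(\theta)$$
*satisfies $\frac12\le\mathbb E[1/m(X)]\le1$ and $\Pr(m(X)>2)\le5/d$. The probability measure proportional to $\mu/m$ is log-concave and satisfies LSI($Cv$).*

From now on $v=C_2\ell$, for a large universal constant $C_2$.

### 5.2 Weak learner

For an exponential variable, the posterior variance given $Y_s$ is of order $s$ with probability $e^{-\Theta(s)}$. After trimming, the exponent becomes quadratic in $s$, in all directions at once.

**Claim 3.** *Let $X$ be centered, compactly supported and log-concave, and let it satisfy LSI($a$) with $a\ge1$. For $s\ge Ca\ell^3$,*
$$\Pr\big(\|\operatorname{Cov}(X\mid Y_s)\|\ge s/\ell\big)\le2\exp\!\Big(-\frac{cs^2}{a^2\ell^3}\Big).$$

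The difficulty is that the direction of large variance depends on $Y_s$, and a union bound over directions costs $e^{\Omega(d)}$. We show that this direction can also be read from the less noisy observation $Y_{s/4}$. By Fact 4, such a direction carries little information, so it can be treated as fixed.

Claim 3 gives a weak learner consisting of a single monomial.

**Theorem 5 (weak learner).** *Let $X$ be as in Claim 3, with $|X|\le2d$. Let $f$ be $1$-Lipschitz for $|\cdot|$ with $|f|\le1$, let $1/d\le\delta\le1$, and let $k\ge Ca^2\ell^5/\delta^4$ be an integer. If $\mathbb Eh^4\le1$ and $\mathbb E[hf]\ge\delta$, then some monomial $x^\alpha$ of degree at most $k$ has $|\mathbb E[h(X)X^\alpha]|\ge d^{-k}$.*

By duality we obtain the approximation theorem.

**Theorem 6.** *Let $X$ be normalized, let $m$ be given by Theorem 4, let $1/d\le\delta\le1$, and let $k=\lceil C\ell^7/\delta^4\rceil$. For every $f:\mathbb R^d\to[-1,1]$ that is $1$-Lipschitz for $|\cdot|$, there is a polynomial $p$ of degree at most $k$ and weight at most $d^{3k}$ with*
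$$\mathbb E\big[|f-p|^{4/3}/m\big]\le\delta^{4/3}.$$
*In particular, $\mathbb E[|f-p|\mathbf 1_\Omega]\le2\delta$, where $\Omega=\{m\le2\}$ is convex, does not depend on $f$, and has probability at least $1-5/d$.*

### 5.3 Risk score

A learner does not know $\Omega$, and $p$ may be very large outside it. Algorithm 1 therefore reweights the sample until its moments are sub-Gaussian. Since $m$ is a mixture of exponentials, *any* such weights control $m$, and the algorithm never has to compute it.

> **Algorithm 1 (Trim-RS).** Set $k=\lceil C\ell^7/(r\epsilon)^4\rceil$, $D=\lceil Ck\ell\rceil^2$ and $n=\lceil d^{CD}\rceil$.
>
> 1. **Whiten.** From a first sample, compute the empirical mean $\hat b$ and covariance $\hat\Sigma$. Put $z=(\hat\Sigma+I)^{-1/2}(x-\hat b)$.
> 2. **Trim.** Draw $n$ examples $(z_i,y_i)$. By semidefinite programming, find weights $\omega_i\in[0,1]$ with average at least $1-2/d$ such that, for $1\le j\le3D$,
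> $$(C_1\ell j)^j|\theta|^{2j}-\tfrac1n\textstyle\sum_i\omega_i\langle\theta,z_i\rangle^{2j}\quad\text{is a sum of squares.}$$
> 3. **Fit.** By linear programming, find $\hat p$ minimizing $\sum_i\omega_i|p(z_i)-y_i|$ among polynomials of degree at most $k$ and weight at most $d^{5k}$.
> 4. **Round.** Write $\hat p(z(x))=B\,\mathbb E[\sigma\rho(x)]$ as in Section A.4, and sample $\lceil10^6B^2/\epsilon^2\rceil$ signed rules. Choose the threshold with the least error on a fresh sample.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

**Claim 4.** *Let $z$ be log-concave with $\operatorname{Cov}z\preceq I$, $|\mathbb Ez|\le1$ and $|z|\le d/2$, and let $y\in\{\pm1\}$ be arbitrary. Let $f:\mathbb R^d\to[-1,1]$ be $(2/r)$-Lipschitz for $|\cdot|$. With probability at least $0.95$, steps 2 and 3 return $\hat p$ with*
$$\mathbb E|\operatorname{clip}\hat p(z)-y|\le\mathbb E|f(z)-y|+\epsilon.$$

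**Theorem 7.** *Under the assumptions of Theorem 1, Trim-RS runs in time $\exp(O(\log^{17}d/(r\epsilon)^8))$. With probability at least $0.9$ it returns a risk score with $d^{O(k)}$ rules of length $k$ and error at most $\beta+\epsilon$.*

Claim 4 needs only Euclidean separation, so it applies more widely.

**Corollary 8.** *For any log-concave density on $\mathbb R^d$ and arbitrary labels, one can find, in time $2^{\mathrm{poly}(j\log d/\epsilon)}$ and with probability $0.9$, a classifier whose error is within $\epsilon$ of the best Boolean function of $j$ halfspaces.*

## 6 Conclusion

For log-concave features, the separation that permits robustness also gives linear separability over short rules, and hence a learnable risk score. Two questions remain. Can the factor $\log d$ be removed from the rule length while keeping polynomial dependence on $1/(r\epsilon)$? Can a risk score of this size be made robust at a radius comparable to $r$?

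## A Proofs

### A.1 Lower bounds

**Proof of Theorem 2.**

*Dataset.* Split the features into $2^w$ groups of size $w$. Set $y=+1$ exactly when some group is entirely nonnegative. This is the tribes function, and $\Pr(y=-1)=(1-2^{-w})^{2^w}\ge1/4$.

The label is constant on the $r$-ball around $x$ unless the minimum of some group lies in $[-r,r]$. That event has probability at most $(1+r)^w-(1-r)^w<0.01$.

*Large leaves are mostly positive.* Each leaf is a box. The leaves of mass below $e^{-2^w/100}$ have total mass at most $0.01$. In any other leaf, at least $0.9\cdot2^w$ groups are restricted to a box of relative volume at least $0.9$, because $\log(1/0.9)>0.1$.

Fix such a group, with relative side lengths $v_i$. Then $\sum_i(1/v_i-1)\le\prod_i v_i^{-1}-1\le1/9$. Given the leaf, the group is nonnegative with probability at least
$$\prod_i\frac{v_i-1/2}{v_i}=2^{-w}\prod_i\big(1-(1/v_i-1)\big)\ge\tfrac89\,2^{-w}.$$
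The groups are independent given the leaf, so $\Pr(y=+1\mid\text{leaf})\ge1-e^{-0.8}>1/2$. The best label on every large leaf is thus $+1$, and the error is at least $1/4-0.01$. ∎

**Proof of Theorem 3.** Let $y$ be a uniformly random Boolean function of the signs of $x_1,\dots,x_w$. The data is $(r,wr)$-separated.

Fix $|x_1|,\dots,|x_w|$ and all other features. Every condition becomes a constant or the indicator of $x_i>0$. So a risk score of size $N$ becomes a member of a fixed family of at most $(2n_0+2)2^{(w+2)n_0}$ functions of the signs, whenever $N\le n_0$.

By Hoeffding's inequality, each member agrees with $y$ on three quarters of the sign patterns with probability at most $e^{-2^w/8}$. For $n_0=\lfloor c2^w/w\rfloor$, a union bound gives a labeling with which no member agrees that often. Averaging over the fixed values finishes the proof. ∎

### A.2 Trimming

We use $\|A\|\le\|A\|_{2\ell}\le d^{1/(2\ell)}\|A\|\le2\|A\|$.

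**Proof of Claim 1.** Stop the process when $\|A_t-A_0\|_{2\ell}$ reaches $\eta L$, and let $M_t$ be the stopped martingale part of $A_t-A_0$. Before stopping, $\|A_t\|\le2L$. Fact 1 and the symmetry of the third moment tensor give $\|\sum_iT_{i,t}^2\|\le CL^3$.

For symmetric matrices, $\operatorname{tr}(M^jTM^{2\ell-2-j}T)\le\operatorname{tr}(M^{2\ell-2}T^2)$. Itô's formula and Hölder's inequality therefore give
$$\frac d{dt}\mathbb E\operatorname{tr}M_t^{2\ell}\le C\ell^2L^3\,\mathbb E\operatorname{tr}M_t^{2\ell-2}\le C\ell^2L^3\big(\mathbb E\operatorname{tr}M_t^{2\ell}\big)^{1-1/\ell}.$$
Hence $\mathbb E\|M_{t_1}\|_{2\ell}^{2\ell}\le(C\ell L^3t_1)^\ell$.

The drift has Schatten norm at most $8L^2t_1\le\eta L/2$, so stopping by time $t_1$ forces $\|M_{t_1}\|_{2\ell}\ge\eta L/2$. By Markov's inequality this has probability at most $(C\ell Lt_1/\eta^2)^\ell\le e^{-\ell}\le1/d$. ∎

**Proof of Claim 2.** Let $t_1=c/\ell$, and let $E$ be the event that $\|A_t\|\le2$ for all $t\le t_1$. Put $\omega(x)=\Pr(E\mid X=x)$. By Claim 1, $\mathbb E\omega\ge1-1/d$. Conditioning on the observations and using Fact 3,
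$$\mathbb E[\omega(X)e^{\langle\theta,X\rangle}]=\mathbb E[\mathbf 1_Ee^{\langle\theta,X\rangle}]\le e^{|\theta|^2/(2t_1)}\,\mathbb E[\mathbf 1_Ee^{\langle\theta,\bar x_{t_1}\rangle}].$$
On $E$, the martingale $\langle\theta,\bar x_t\rangle$ has quadratic variation at most $4t_1|\theta|^2$. The exponential supermartingale bounds the last expectation by $e^{2t_1|\theta|^2}$. ∎

**Proof of Theorem 4.**

*Choice of $q$.* Write $e_\theta(x)=e^{\langle\theta,x\rangle-v|\theta|^2/2}$ and $e_\infty=0$. Since $X$ is bounded, $\theta\mapsto e_\theta$ is continuous from the compact space $\mathbb R^d\cup\{\infty\}$ to the continuous functions on the support of $X$.

The functional $q\mapsto\mathbb E\log\int e_\theta(X)\,dq$ is upper semicontinuous, so some probability measure $q$ maximizes it. The point mass at $0$ shows that the maximum is at least $0$. The maximizer puts no mass at $\infty$, since removing that mass and renormalizing would increase the value. Let $m=\int e_\theta\,dq$.

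*Optimality.* Differentiating the functional along $(1-\eta)q+\eta\delta_\theta$ at $\eta=0$ gives $\mathbb E[e_\theta/m]\le1$. That is,
$$\mathbb E\big[e^{\langle\theta,X\rangle}/m(X)\big]\le e^{v|\theta|^2/2}\quad\text{for all }\theta.\tag{2}$$
In particular, $\mathbb E[1/m]\le1$.

*Little mass is lost.* Claim 2 gives $\mathbb E[\omega m]\le1$. By Cauchy–Schwarz, $\mathbb E[1/m]\ge(\mathbb E\omega)^2\ge1/2$. Also,
$$\mathbb E\big[\omega\,(m+1/m-2)\big]\le2-2\,\mathbb E\omega\le2/d.$$
The factor in parentheses is nonnegative, and it exceeds $1/2$ when $m>2$. So $\Pr(m>2)\le4/d+\mathbb E(1-\omega)\le5/d$.

*The trimmed measure.* The function $\log m$ is convex, so $\mu/m$ is log-concave. By (2), after normalization its Laplace transform is at most $2e^{v|\theta|^2/2}$. Thus its mean has norm $O(\sqrt v)$, and its centered version satisfies the tail bound of Fact 2 with parameter $Cv$. Fact 2 gives LSI($Cv$). ∎

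### A.3 Weak learner

**Proof of Claim 3.** Put $t=1/s$ and $L=c_0s/\ell^3$, where $c_0$ is a small universal constant. Then $L\le s/\ell$. By the assumption on $s$, we may take $L/a$ to exceed any fixed constant, and $s\ge2a$. We bound $\Pr(\|A_t\|\ge L)$.

*Reduction to a shell.* Let $E=\{L/2\le\|A_t\|\le2L\}$. Since $\|A_0\|\le a<L$, we can apply Claim 1 with $\eta=1/2$ from the first time the norm reaches $L$. This gives $\Pr(\|A_t\|\ge L)\le2\Pr(E)$.

We may assume $\Pr(E)=e^{-b}>0$. For the rest of the proof, expectations and mutual informations are conditioned on $E$. This event depends only on $Y_s$, so the laws of $X$ and $Y_{s/4}$ given $Y_s$ are unchanged.

*A stable description of the top directions.* Define $\Psi_u=A_u^\ell/\|A_u^\ell\|_{HS}$. Fix a small constant $\eta$. Apply Claim 1 on $[t,4t]$, with $2L$ in place of $L$ and $\eta/\ell$ in place of $\eta$. This is allowed once $c_0$ is small enough. With probability at least $1-1/d$,
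$$\|A_{4t}-A_t\|_{2\ell}\le(4\eta/\ell)\|A_t\|_{2\ell}.$$
Telescoping and Hölder's inequality for Schatten norms then give $\|A_{4t}^\ell-A_t^\ell\|_{HS}\le4\eta e^{4\eta}\|A_t^\ell\|_{HS}$. For small $\eta$ and large $d$, it follows that
$$\Delta:=\mathbb E\|\Psi_{4t}-\Psi_t\|_{HS}^2\le1/1600.$$

*The description carries little information.* Let $\kappa=1600(b+1)$ and $O=\sqrt\kappa\,\Psi_t+G$, where $G$ is an independent standard Gaussian matrix. Put $H=I(O;Y_s)$, which is finite.

Averaged over $O$, the divergence of the law of $Y_s$ given $O$ from its original, unconditioned law is $b+H$. Now $Y_s$ is $Y_{s/4}$ plus Gaussian noise of variance $3s/4$. Fact 4 applies with factor $(a+s/4)/(a+s)\le1/2$, and gives
$$I(O;Y_{s/4})\le(b+H)/2.$$
Since $\Psi_{4t}$ is a function of $Y_{s/4}$, comparison with the Gaussian centered at $\sqrt\kappa\,\Psi_{4t}$ gives
$$I(O;Y_s\mid Y_{s/4})\le\kappa\Delta/2.$$
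These two informations sum to $H$, because $O$ and $Y_{s/4}$ are independent given $Y_s$. Hence $H\le b+\kappa\Delta\le2b+1$. By Fact 5, $\hat\Psi=\mathbb E[\Psi_t\mid O]$ satisfies
$$\mathbb E\|\Psi_t-\hat\Psi\|_{HS}^2\le1/400.$$

*Lower bound on the variance.* By the power mean inequality,
$$\|A_t^{1/2}\Psi_t\|_{HS}^2=\frac{\operatorname{tr}A_t^{2\ell+1}}{\operatorname{tr}A_t^{2\ell}}\ge\Big(\frac{\operatorname{tr}A_t^{2\ell}}d\Big)^{1/(2\ell)}\ge\frac L4.$$
Given $(Y_s,O)$, the covariance of $X$ is $A_t$. The triangle inequality in $L_2$ gives
$$\mathbb E|\hat\Psi X|^2\ge\mathbb E\|A_t^{1/2}\hat\Psi\|_{HS}^2\ge\big(\sqrt L/2-\sqrt{2L}/20\big)^2\ge L/8.$$

*Upper bound on the variance.* Fix a symmetric $S$ with $\|S\|_{HS}\le1$. Under the original law, $e^{\langle u,X\rangle^2/(4a)}$ has mean at most $\sqrt2$ for every unit $u$. By Jensen's inequality over the eigenvectors of $S$, so does $e^{|SX|^2/(4a)}$.

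By Fact 4, the law of $X$ given $O$ has average divergence at most $(a/s)(b+H)$ from the original law. The Donsker–Varadhan inequality, applied for each value of $O$, yields
$$\mathbb E|\hat\Psi X|^2\le4a\Big(1+\frac as(3b+1)\Big).$$
Since $L/a$ is large, the two bounds imply $b\ge cLs/a^2\ge cs^2/(a^2\ell^3)$. ∎

**Proof of Theorem 5.** Let $\nu_s=e^{-V_s}$ be the density of $Y_s$, and write $A=\operatorname{Cov}(X\mid Y_s)$. Define
$$h_s(y)=\mathbb E[h(X)\mid Y_s=y],\qquad\Phi=\mathbb Eh_s^2,\qquad\mathcal E=\mathbb E|\nabla h_s|^2,\qquad R=\mathcal E/\Phi.$$
Direct differentiation and Fact 3 give
$$\nabla^2V_s=I/s-A/s^2\succeq0,\qquad\nabla h_s=\operatorname{Cov}(h,X\mid Y_s)/s.\tag{3}$$
Because $X$ is bounded, $h_s$ and its derivatives grow at most exponentially while $\nu_s$ has Gaussian tails. This justifies the integrations by parts below.

*Evolution of the Rayleigh quotient.* We repeat the computation of Klartag & Putterman (2023). We have $\partial_s\nu_s=\frac12\Delta\nu_s$ and $\partial_sh_s=\frac12\Delta h_s-\langle\nabla V_s,\nabla h_s\rangle$. Put $\mathcal K=\mathbb E\langle\nabla^2V_s\nabla h_s,\nabla h_s\rangle$. Then
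$$\Phi'=-\mathcal E,\qquad\mathcal E'=-\mathbb E\|\nabla^2h_s\|_{HS}^2-2\mathcal K.$$
Let $\mathcal L=\Delta-\langle\nabla V_s,\nabla\rangle$. Cauchy–Schwarz and Bochner's identity give
$$\mathcal E^2=(\mathbb E\,h_s\mathcal Lh_s)^2\le\Phi\cdot\big(\mathbb E\|\nabla^2h_s\|_{HS}^2+\mathcal K\big).$$
Therefore
$$(\log\Phi)'=-R,\qquad R'\le-\mathcal K/\Phi\le0.\tag{4}$$

*The decay is at most exponential.* Let $s_*=\delta^2/16$. By Fact 3, $\operatorname{Var}(f(X)\mid Y_{s_*})\le s_*$. So $\mathbb E\big[h_{s_*}\,\mathbb E(f\mid Y_{s_*})\big]\ge3\delta/4$, and hence $\Phi(s_*)\ge\delta^2/2$.

Put $\lambda=s_*^{-1}\log(2/\delta^2)$, so that $1\le\lambda\le C\ell/\delta^2$. Since $\Phi\le1$ and $R$ is nonincreasing,
$$R(s)\le\lambda,\qquad\Phi(s)\ge e^{-\lambda s}\qquad\text{for }s\ge s_*.\tag{5}$$

*The decay is at most polynomial.* Let $F=\{\|A\|\ge s/\ell\}$. By (3), (4) and $A\preceq sI$,
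$$(sR)'\le\frac{\mathbb E\langle A\nabla h_s,\nabla h_s\rangle}{s\Phi}\le\frac R\ell+\frac{\mathbb E[\mathbf 1_F|\nabla h_s|^2]}{\Phi}.$$
By (3), $|\nabla h_s|^2\le\mathbb E[h^2\mid Y_s]/s$. Since $\mathbb Eh^4\le1$, the last numerator is at most $\sqrt{\Pr(F)}/s$.

Take $s_0=C\lambda a^2\ell^3$. For $s\ge s_0$, Claim 3 and (5) bound the last fraction by $e^{-s}$. Thus $(sR)'\le(sR)/(\ell s)+e^{-s}$. For $s_0\le s\le s_1:=d^4s_0$, integration gives
$$sR(s)\le(s/s_0)^{1/\ell}(\lambda s_0+1)\le2e^4\lambda s_0.$$
Integrating $(\log\Phi)'=-R$ and using (5) at $s_0$, we get
$$\Phi(s_1)\ge d^{-K},\qquad K=C\lambda s_0\le Ca^2\ell^5/\delta^4.\tag{6}$$

*Finding a monomial.* Let $s=s_1$, and let $\varphi_s$ be the density of $N(0,sI)$. As $X$ is centered and $|X|\le2d$, Jensen's inequality gives $\nu_s\ge e^{-2d^2/s}\varphi_s\ge\varphi_s/2$. With $X'$ an independent copy of $X$,
$$\Phi(s)\le2\int\frac{(h_s\nu_s)^2}{\varphi_s}=2\,\mathbb E\big[h(X)h(X')e^{\langle X,X'\rangle/s}\big]=2\sum_{j\ge0}\frac{\|\mathbb E\,hX^{\otimes j}\|_{HS}^2}{j!\,s^j}.$$
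The $j$-th term is at most $(4d^2/s)^j\le d^{-j}$, so the terms with $j>k$ sum to at most $d^{-k}$.

Suppose every monomial of degree at most $k$ has correlation below $d^{-k}$ in absolute value. Then the other terms sum to at most $d^{-2k}e^{d/s}\le d^{-k}$. So $\Phi(s_1)\le4d^{-k}$, which contradicts (6) when $k\ge K+1$. ∎

**Proof of Theorem 6.** Let $\mu'$ be the probability measure proportional to $\mu/m$, and let $b$ be its mean. After translation by $b$, it satisfies the assumptions of Theorem 5 with $a=C\ell$. Let $\mathcal P$ be the compact convex set of polynomials in $x-b$ of degree at most $k$ and weight at most $d^k$.

Suppose the distance from $f$ to $\mathcal P$ in $L_{4/3}(\mu')$ exceeds $\delta$. By the Hahn–Banach theorem there is $h$ with $\mathbb E_{\mu'}h^4=1$ and
$$\mathbb E_{\mu'}[hf]>\delta+d^k\max_{|\alpha|\le k}\big|\mathbb E_{\mu'}[h\,(X-b)^\alpha]\big|.$$
In particular $\mathbb E_{\mu'}[hf]>\delta$, so Theorem 5 makes the right side larger than $1$. But the left side is at most $1$.

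Hence some $p\in\mathcal P$ is within $\delta$ of $f$. Its weight as a polynomial in $x$ is at most $d^k(1+d)^k\le d^{3k}$. The first inequality follows from $\mathbb E[1/m]\le1$, and the second from Hölder's inequality. ∎

### A.4 Risk scores

**From polynomials to rules.** Let $z=(\Sigma+I)^{-1/2}(x-b)$, where $b\in[-1,1]^d$, $\Sigma\succeq0$ and $\Sigma_{ii}\le1$. Then $|z|\le2\sqrt d$ and $\|x-x'\|_\infty\le\sqrt2\,|z-z'|$. So the function (1) is $(2/r)$-Lipschitz in $z$.

Put $u=(x+\mathbf 1)/2\in[0,1]^d$. Each $z_i$ is affine in $u$, with weight at most $4\sqrt d\le d$. A polynomial in $z$ of degree $k$ and weight $d^{O(k)}$ thus has weight $B=d^{O(k)}$ in $u$.

For independent $U_j$ uniform on $[0,1]$, we have $\prod_ju_{i_j}=\mathbb E\prod_j\mathbf 1[u_{i_j}\ge U_j]$. Choose a monomial with probability proportional to the absolute value of its coefficient, and let $\sigma$ be the coefficient's sign. This writes the polynomial as $B\,\mathbb E[\sigma\rho(x)]$, with rules of length $k$.

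**Proof of Theorem 1.** Let $b$ and $\Sigma$ be the mean and covariance of $x$, so that $z$ is normalized. Apply Theorem 6 to $rf/2$ with $\delta=r\epsilon/32$, and rescale. We get $p$ of degree $k'=O(\ell^7/(r\epsilon)^4)$ and weight $d^{O(k')}$ with $\mathbb E[|f-p|\mathbf 1_\Omega]\le\epsilon/8$.

Remove the examples for which $f(x)\ne y$, or $z\notin\Omega$, or $|f-p|>1/2$. Their mass is at most $\beta+5/d+\epsilon/4\le\beta+\epsilon/2$. On the rest $yp\ge1/2$, so
$$y\,\mathbb E[\sigma\rho(x)]\ge1/(2B)\ge d^{-k}$$
when $k$ is a large enough multiple of $k'$.

Now sample $N=\lceil2d^{2k}\log(2/\epsilon)\rceil\le d^{3k}$ signed rules. By Hoeffding's inequality, their sum misclassifies each remaining example with probability at most $\epsilon/2$. Some outcome therefore has total error at most $\beta+\epsilon$. ∎

**Proof of Claim 4.** The vector $z^\circ=z-\mathbb Ez$ is normalized. Let $\omega$, $q$ and $m$ be given for it by Claim 2 and Theorem 4.

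*The trimming step is feasible.* Reweight the law of $z$ by $\omega(z^\circ)$, normalize, and multiply by a random sign. The result is centered and sub-Gaussian with parameter $C\ell$. By Fact 6,
$$(C\ell j)^j|\theta|^{2j}-\mathbb E\big[\omega(z^\circ)\langle\theta,z\rangle^{2j}\big]$$
is a sum of squares.

Set $\omega_i=\omega(z_i^\circ)$. Since $n\ge d^{CD}$, Chebyshev's inequality shows that, with probability $0.99$, these weights have average at least $1-2/d$ and all weighted empirical moment tensors of order at most $6D$ are within $1$ of their means in Hilbert–Schmidt norm.

If $Q$ is symmetric and $\|Q\|\le1$, then $|\theta|^{2j}-\langle Q\theta^{\otimes j},\theta^{\otimes j}\rangle$ is a sum of squares. So the constraints hold, with room for numerical error, for a universal $C_1$. We choose $C_2$ so that $v\ge\max\{8,\,8v_0,\,24C_1\ell\}$.

*Large exponents are negligible.* Define
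$$m_2(x)=\int e^{2\langle\theta,x\rangle-v|\theta|^2/2}dq,\qquad m_3(x)=\int e^{2\langle\theta,x\rangle-v|\theta|^2/4}dq.$$
Claim 2 gives $\mathbb E[\omega m_3]\le1$, so $\Pr(m_3(z^\circ)\le4)\ge1/2$. Call $x$ *regular* if it lies within distance $\sqrt D$ of $\{m_3\le4\}$. By Fact 1, $z^\circ$ is irregular with probability at most $Ce^{-c\sqrt D}\le d^{-10k}$.

Since $2\sqrt D|\theta|\le v|\theta|^2/4+4D/v$, a regular $x$ has $m_2(x)\le4e^{4D/v}\le e^D$. The part of $m(x)$ with $\langle\theta,x\rangle>D$ is at most $e^{-D}m_2(x)\le1$. By Jensen's inequality, every regular $x$ satisfies
$$m(x)^3\le4+4\int e^{\min\{3\langle\theta,x\rangle,\,3D\}-3v|\theta|^2/2}\,dq.\tag{7}$$

*Any feasible weights control $m$.* For all real $u$,
$$e^{\min\{u,3D\}}\le4\sum_{j=0}^{3D}\frac{u^{2j}}{(2j)!}.$$
Indeed, for $0\le u\le3D$ we have $e^u\le2\cosh u$, and the omitted terms of $\cosh u$ decrease with ratio at most $1/4$. The other ranges follow by monotonicity.

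Let $(\omega_i)$ be any feasible weights. By Minkowski's inequality and $|\mathbb Ez|\le1$, we have $\frac1n\sum_i\omega_i\langle\theta,z_i^\circ\rangle^{2j}\le(4C_1\ell j)^j|\theta|^{2j}$. Using $j^j/(2j)!\le1/j!$,
$$\frac1n\sum_i\omega_i\,e^{\min\{3\langle\theta,z_i^\circ\rangle,\,3D\}}\le4e^{36C_1\ell|\theta|^2}\le4e^{3v|\theta|^2/2}.$$
Together with (7), this gives
$$\frac1n\sum_{i\text{ regular}}\omega_i\,m(z_i^\circ)^3\le20.\tag{8}$$

*A good polynomial is available.* Apply Theorem 6 to $rf/2$ with $\delta=cr\epsilon$, and rescale. We get $p$ of degree at most $k$ and weight at most $d^{5k}$ in $z$. Its error $g=f-p$ satisfies $\mathbb E[|g|^{4/3}/m]\le(2c\epsilon)^{4/3}$, and $|g|\le d^{7k}$ on the support. Hölder's inequality and (8) give
$$\frac1n\sum_i\omega_i|g(z_i)|\le20^{1/4}\Big(\frac1n\sum_i\frac{|g(z_i)|^{4/3}}{m(z_i^\circ)}\Big)^{3/4}+d^{7k}\cdot\frac{\#\{i\text{ irregular}\}}n.$$
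By Markov's inequality, with probability $0.98$ the right side is at most $\epsilon/4$, provided $c$ is small.

*Generalization.* Clipped losses are at most $2$, and the weights have average at least $1-2/d$. The optimality of $\hat p$ therefore gives
$$\frac1n\sum_i|\operatorname{clip}\hat p(z_i)-y_i|\le\frac1n\sum_i|f(z_i)-y_i|+\frac\epsilon4+\frac4d.$$
The polynomials of step 3 form an $\ell_1$ ball over $d^{O(k)}$ features bounded by $d^k$. Their Rademacher complexity is $d^{O(k)}/\sqrt n$. With probability $0.99$, both empirical averages are thus within $\epsilon/4$ of their expectations. ∎

**Proof of Theorem 7.** With $\mathrm{poly}(d)$ examples, step 1 achieves $|\hat b-\mathbb Ex|\le1$ and $\|\hat\Sigma-\operatorname{Cov}x\|\le1$ with probability $0.99$. Then $z$ satisfies the assumptions of Claim 4. The function (1) has $\mathbb E|f-y|\le2\beta$, so $\mathbb E|\operatorname{clip}\hat p-y|\le2\beta+\epsilon$.

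Let $S=\frac BN\sum_{j\le N}\sigma_j\rho_j$ be the score sampled in step 4. At each $x$ it has mean $\hat p$ and variance at most $B^2/N$. So with probability $0.99$, $\mathbb E_x|S-\hat p|\le\epsilon/10$.

A threshold drawn uniformly from $[-1,1]$ has expected error $\frac12\mathbb E|\operatorname{clip}S-y|\le\beta+0.55\epsilon$. Choosing the threshold on $C/\epsilon^2$ fresh examples adds at most $\epsilon/10$, with probability $0.99$.

The running time is dominated by the semidefinite program, whose size is $d^{O(D)}=\exp(O(\ell^{17}/(r\epsilon)^8))$. ∎

**Proof of Corollary 8.** Log-concave variables have fourth moments bounded in terms of their variance. So $\mathrm{poly}(d)$ examples give, with probability $0.99$, an affine map after which $I/8\preceq\operatorname{Cov}z\preceq I/2$ and $|\mathbb Ez|\le1/2$.

Every one-dimensional marginal now has density at most $C$. For $r=\epsilon/j$, the points within Euclidean distance $r$ of any of the $j$ hyperplanes have mass $O(\epsilon)$. Let $\mathrm{opt}$ be the error of the target function. Formula (1), with Euclidean distance, gives a $(1/r)$-Lipschitz $f$ with $\mathbb E|f-y|\le2\,\mathrm{opt}+O(\epsilon)$.

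Add zero coordinates until $d\ge C/(r\epsilon)$, and condition on $|z|\le d/2$. This discards mass $O(1/d)$ and leaves a log-concave law that satisfies the assumptions of Claim 4. Thresholding $\hat p$ as above gives error $\mathrm{opt}+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎
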